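\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\EX}{\mathbf{EX}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TrA}{\operatorname{Tr}_{\mathsf A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Tail}{\mathrm{Tail}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Memory Lower Bounds for Distribution-Free QPAC-Learning of Tunable Quantum Neural Networks with an Invertible Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory needed to learn tunable quantum neural networks, that is, circuits of multi-controlled $\mathbf X$ gates. The learner may call the unitary that prepares a quantum example and its inverse, so it may use amplitude amplification. It must succeed, with fixed accuracy and confidence, for every distribution and every such unitary. For fixed $d\ge2$ and $s\le n^{d-1}$, we prove that learning networks with $n$ inputs and $s$ gates of at most $d$ controls from polynomially many calls requires $\Omega(ns/\log n)$ memory, even when the whole memory is quantum. Such a network is described by $O(s\log n)$ bits, and storing a classical training set takes $O(ns\log n)$ bits, so the bound is optimal up to logarithmic factors. For networks that may use all gates of at most $d$ controls, with fixed $d\ge1$, polynomially many calls require $\widetilde\Omega(n^{d+1/2})$ memory. They require the nearly optimal $\widetilde\Omega(n^{d+1})$ when the memory contains only $O(n^d)$ qubits.
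\end{abstract}

\section{Introduction}
One of the hopes of quantum machine learning is that data presented in superposition makes training cheaper. The cost is usually measured by the number of examples. Memory matters as well: one would like to train a model by keeping its parameters and adjusting them as examples go by, without storing the training set.

The quantum version \cite{BJ} of probably approximately correct learning \cite{Valiant}, QPAC-learning, gives a setting in which to ask whether this is possible. Pham Ngoc, Tuckey and Wiklicky \cite{PTW} treat its example oracle as an invertible gate and use amplitude amplification to find the mistakes of a tunable network. Their learner keeps only $n+2$ qubits, the list of gates and a small batch of measured inputs. They tested it on parities and left richer classes for future work. Amplitude amplification was later shown to give a nearly quadratic saving in the dependence on the accuracy for every class \cite{SSG}.

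This paper shows that it gives no comparable saving in memory when the learner must handle every distribution and every preparation unitary. For $d\ge2$, a network with $s\le n^{d-1}$ gates of at most $d$ controls can be learnt from polynomially many calls only with memory about $ns$. Up to logarithmic factors, the best strategy is thus to measure a training set and keep it. The proof gives a general criterion, stated in terms of the bias of sums of labels. A second argument treats networks in which all the gates are available, including parities. It is nearly optimal when the number of qubits is at most of the order of the number of available gates, and loses a factor of at most about $\sqrt n$ otherwise. The precise statements are Theorems \ref{thm:sparse} and \ref{thm:dense}.

\section{Related Works}
Let $\B=\{0,1\}$. A tunable neural network (TNN) \cite{PW} has $n$ input qubits and one output qubit, on which it applies $\mathbf X$ gates controlled by sets of inputs. If $\mathcal G$ is the family of control sets, the network computes the algebraic normal form
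$$
h(x)=\bigoplus_{I\in\mathcal G}\ \prod_{i\in I}x_i .
$$
We write $\C_d$ for the functions computed by gates with at most $d$ controls, and $\C_{d,s}\subseteq\C_d$ for those that need at most $s$ such gates. Parities belong to $\C_1$, and $\C_2$ corresponds to networks of Toffoli gates.

In QPAC-learning, a concept $c$ and a distribution $D$ on $\B^n$ are presented through a unitary $\EX$ such that
$$
\EX\ket0=\ket{\Psi(c,D)}=\sum_x\sqrt{D(x)}\,\ket{x}\ket{c(x)} .
$$
With probability greater than $1-\delta$, the learner must output $h$ with $err_D(h,c)=P_{x\sim D}(h(x)\ne c(x))<\epsilon$. Copies of this state save only a constant factor over classical examples \cite{AW}, and the same holds for forward calls to a worst-case $\EX$ \cite{IYM}. With $\EX^{-1}$, a class of VC dimension $V$ can be learnt from $\widetilde O(V/\sqrt\epsilon)$ calls at fixed confidence, which is nearly optimal \cite{SSG}. These results place no limit on memory.

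For classical examples and classical memory, Raz \cite{Raz} proved that learning parities needs $\Omega(n^2)$ bits or exponentially many examples. This was extended to sparse parities \cite{KRT} and to polynomials of degree $d$, which need $\Omega(n^{d+1})$ bits \cite{BOY,GRT}. Liu, Raz and Zhan \cite{LRZ} allowed a small linear number of qubits in addition. A recent preprint \cite{FQ} proves an exponential lower bound for parities against $n^2/10$ qubits.

All of these lower bounds concern classical examples, which are independent given the concept. They do not apply to a learner that receives the same unknown pure state again and again. Such a learner can make an old example interfere with a new one, or uncompute it. Lower bounds for learning states with few qubits, such as \cite{CCHL,AS}, do allow identical copies, but they leave classical memory free. Our problem is easy in that model.

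Several of our tools come from elsewhere. Reflections are simulated from copies as in \cite{LMR,KLLOY}. The hard examples are random subset states, whose closeness to random states was shown in \cite{GB,JMW}; we prove the version that we need. Lemma \ref{lem:xor} uses the weighted $2$-norm method of privacy amplification \cite{Renner}, which was applied to small-bias distributions in \cite{FS}. The moments in Section \ref{sec:doubling} play a role similar to the progress measures of \cite{BOY,GRT}. Lemma \ref{lem:tensor} is a weak form of known estimates on random tensors \cite{BHHKK}.

\section{Bounded Memory in the QPAC-Learning Framework}
A learner with parameters $(q,S,T)$ holds $q$ qubits and $S-q$ classical bits, where $n+1\le q\le S$. It makes at most $T$ calls to $\EX$, to $\EX^{-1}$ or to their controlled versions. Before, between and after the calls it applies arbitrary channels, which may depend on time and need not be efficient. Finally its memory is measured, and the outcome names a hypothesis through a fixed table. The hypothesis need not lie in the class. The learner must succeed for every $c$ in the class, every $D$ and every unitary $\EX$ that prepares $\ket{\Psi(c,D)}$.

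Throughout, $\epsilon,\delta\in(0,\frac12)$ and $d$ are fixed, $n$ is large enough, and logarithms are in base $2$.

\begin{theorem}\label{thm:sparse}
Let $d\ge2$. There is $\kappa=\kappa(d,\epsilon,\delta)>0$ such that, for $1\le s\le n^{d-1}$ and $2\le T\le2^{\kappa n}$, every learner for $\C_{d,s}$ satisfies
$$
S\ge\kappa\,\frac{ns}{\log T}.
$$
\end{theorem}

\begin{theorem}\label{thm:dense}
Let $d\ge1$. There is $\kappa=\kappa(d,\epsilon,\delta)>0$ such that, for $n\le T\le2^{\kappa n^{1/4}}$, every learner for $\C_d$ satisfies
$$
S\cdot\max(q,n^d)\ge\kappa\,\frac{n^{2d+1}}{\log^4T}.
$$
In particular $S=\Omega(n^{d+1/2}/\log^2T)$, and $S=\Omega(n^{d+1}/\log^4T)$ when $q=O(n^d)$.
\end{theorem}

For comparison, a learner can measure $O(\log|\C|)$ examples, store them and output any consistent concept. It uses $n+1$ qubits and total memory $O(ns\log n)$ for $\C_{d,s}$, or $O(n^{d+1})$ for $\C_d$. On parities, the scheme of \cite{PTW} uses $O(n)$ memory. By Theorem \ref{thm:dense}, any update rule that makes it a learner in the above sense needs $2^{\Omega(n^{1/4})}$ calls.

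The requirement of success for all distributions and all unitaries matters. Under the uniform distribution, Fourier sampling learns a parity with $n+1$ qubits. Also, if $\EX$ first prepares the inputs and then computes the label, as in the experiments of \cite{PTW}, conjugating a $\mathbf Z$ gate on the label by $\EX$ gives a phase query to $c$. Our theorems make no claim under such promises.

\section{Reduction to Streaming Programs}
Let $m=\lfloor n/2\rfloor$. We write an input as $x=(g,a)$, with a tag $g\in\B^m$ and a point $a\in\B^m$; a leftover bit is fixed to $0$. Our hard concepts depend only on $a$. Let
$$
U=\{(g,a,y): g\ne0,\ y\in\B\},\qquad N=|U|/2\ge 2^m,\qquad\chi_c(g,a,y)=(-1)^{y\oplus c(a)} .
$$
For a tuple $w$ of elements of $U$, $\chi_c(w)$ is the product of the signs of its entries. Let $\pi_0$ be uniform on $U$ and let $\pi_c=(1+\chi_c)\pi_0$. These are the laws of a randomly labelled and of a correctly labelled example. Every distribution $\pi$ on $U$ used below satisfies $\pi(u)\le1/N$.

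Given $\pi$, let $(z_u)_{u\in U}$ be independent circular complex Gaussians of variances $\pi(u)$, and write $\langle\cdot\rangle_\pi$ for the expectation. For a polynomial $F$ in $z,\bar z$, Wick's formula reads
$$
\langle F\rangle_\pi=\Big(\exp\Big(\sum_u\pi(u)\partial_u\bar\partial_u\Big)F\Big)(0).
$$
For tuples $u\in U^i$ and $v\in U^j$, we call $F^\pi[u,v]=\langle\partial_u\bar\partial_vF\rangle_\pi$ a coefficient of order $i+j$. We write $F^0$ and $F^c$ when $\pi$ is $\pi_0$ or $\pi_c$. The exponential is invertible on polynomials, so a polynomial can be specified by its coefficients $F^0[u,v]$. Expanding the exponential gives, for any bilinear product,
\begin{align}
\langle FG\rangle_\pi&=\sum_{i,j}\frac1{i!\,j!}\ \E_{u\sim\pi^i,\,v\sim\pi^j}\,F^\pi[u,v]\,G^\pi[v,u],\label{eq:product}\\
F^c[u,v]&=\sum_e\frac1{e!}\ \E_{w\sim\pi_0^e}\,\chi_c(w)\,F^0[uw,vw].\label{eq:change}
\end{align}
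The copies that we feed to the learner are the unnormalised vectors
$$
\ket{\phi_z}=\frac1{\sqrt2}\Big(\ket0+\sum_{u\in U}z_u\ket u\Big),\qquad\Omega_z=(\ket{\phi_z}\bra{\phi_z})^{\otimes L}.
$$
For $u\in U$, let $V_u$ be the sum over the $L$ tensor factors of $\ket u\bra0$ acting on that factor. For a tuple $u$, let $V_u$ be the product of these commuting operators.

\begin{lemma}\label{lem:gauss}
Let $L^2\le N$, and let $u,v$ be tuples of lengths $i,j$. Averages over them are taken under $\pi$.
\begin{enumerate}
\item[(a)] $\Tr\langle\Omega_z\rangle_\pi\le e^{L^2/2N}\le2$ and $\partial_u\bar\partial_v\Omega_z=V_u\Omega_zV_v^\dagger$. Hence $\|\Omega^\pi[u,v]\|_1\le2L^{i+j}$.
\item[(b)] If $f$ is a vector-valued holomorphic polynomial of degree at most $L$, then $\E_u\langle\|\partial_uf\|^2\rangle_\pi\le L^i\langle\|f\|^2\rangle_\pi$. Hence $\E_u\Omega^\pi[u,u]\le L^i\langle\Omega_z\rangle_\pi$.
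\item[(c)] If $F=\Tr(Y\Omega_z)$ with $\|Y\|\le1$, then $(\E_{u,v}|F^\pi[u,v]|^2)^{1/2}\le2(L2^{-m/4})^{i+j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Integration by parts gives $\langle\|z\|^{2k+2}\rangle_\pi\le(1+k/N)\langle\|z\|^{2k}\rangle_\pi$, and $\|\phi_z\|^2=(1+\|z\|^2)/2$. The derivative formula follows from $\partial_u\ket{\phi_z}=\ket u\langle0|\phi_z\rangle$, and $\|V_u\|\le L^i$.

(b) Holomorphic monomials are orthogonal, and a monomial $f$ of degree $k$ satisfies $\sum_{u\in U}\pi(u)\langle|\partial_uf|^2\rangle_\pi=k\langle|f|^2\rangle_\pi$. Iterate $i$ times. For the second claim take $f=\langle\xi|\phi_z^{\otimes L}\rangle$ with $\xi$ arbitrary.

(c) By symmetry assume $i\ge j$. For a unit vector $\xi$, the operator $\sum_u\xi_uV_u$ is a sum of at most $L^i$ copies of $\ket\xi\bra{0}^{\otimes i}$ placed on distinct factors. So $|\sum_u\xi_uF^\pi[u,v]|\le2L^{i+j}$, that is, $\sum_u|F^\pi[u,v]|^2\le4L^{2(i+j)}$ for each $v$. Each tuple $u$ has probability at most $N^{-i}\le2^{-m(i+j)/2}$.
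\end{proof}

A \emph{program} of length $L$ has a memory of $q$ qubits and $S-q$ bits, and reads $L$ copies one at a time. Its step $\Gamma_t$ is a completely positive, trace non-increasing map from the memory and one copy to the memory. It dephases the classical bits at its input and at its output. Given an initial state $\rho_0$ and an observable $H$ with $\|H\|\le1$, put
$$
\Gamma_{t,z}(\rho)=\Gamma_t(\rho\otimes\ket{\phi_z}\bra{\phi_z}),\qquad\rho_t(z)=\Gamma_{t,z}(\rho_{t-1}(z)).
$$
Let $P_c$ and $P_0$ be the expectations of $\Tr(H\rho_L(z))$ under $\pi_c$ and $\pi_0$.

\begin{lemma}\label{lem:reduction}
There are $\zeta,C_0>0$, depending only on $\epsilon$ and $\delta$, with the following property. Suppose that $\C$ has a learner with parameters $(q,S,T)$ and that $C_0T^2\le L\le2^{m/4}$. Then some program of length $L$, with $q$ qubits and total memory $S+2$, satisfies $P_c-P_0\ge\zeta$ for all $c\in\C$ that depend only on $a$.
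\end{lemma}
\begin{proof}
Choose independent uniform points $a_g$ for $g\ne0$, and let $D$ be uniform on the pairs $(g,a_g)$. The state $\ket\Psi=\ket{\Psi(c,D)}$ is orthogonal to $\ket0$. With $\ket\phi=(\ket0+\ket\Psi)/\sqrt2$, the reflection $\EX=2\ket\phi\bra\phi-I$ is a valid oracle and is its own inverse. By \cite{LMR,KLLOY}, $k$ copies of $\ket\phi$, used one at a time in partial swaps, implement this reflection or its controlled version with diamond-norm error $O(1/k)$ and no other workspace.

The program first discards any surplus copies. It then simulates the learner to error $\zeta=(1-\delta)(1-2\epsilon)^2/16$ and obtains $h$. Finally it measures two more copies. It outputs $0$ if either outcome is $0$, and otherwise the product of $(-1)^{h(x)\oplus y}$ over the two outcomes $(x,y)$. This takes two more bits. On copies of $\ket\phi$, the expected output is at least $\frac14(1-\delta)(1-2\epsilon)^2-\zeta=3\zeta$.

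We now replace $\phi$ by $\phi_z$ under $\pi_c$. Both have the form $(\ket0+\sum_g\psi_g)/\sqrt2$ with independent vectors $\psi_g$. In both cases $\E\,\psi_g\psi_g^\dagger=N^{-1}\sum_a\ket{g,a,c(a)}\bra{g,a,c(a)}$, and $\E\,\psi_g$ is a multiple of $e_g=2^{-m/2}\sum_a\ket{g,a,c(a)}$. Let $Q$ be the product of two commuting projectors: $(I-\sum_ge_ge_g^\dagger)^{\otimes L}$, and the projector onto strings whose nonzero tags are distinct. After $Q$ is applied, the $L$-fold tensor power is multilinear in independent centred vectors with the same covariances in both cases. So the two averaged states have the same compression by $Q$. Its trace, computed with $\phi$, is $1-O(L^22^{-m})$. Any $\Omega\ge0$ satisfies $\|\Omega-Q\Omega Q\|_1\le2(\Tr\Omega\cdot\Tr(I-Q)\Omega)^{1/2}$. By Lemma \ref{lem:gauss}(a), the two states are thus within $O(L2^{-m/2})$ in trace norm, and $P_c\ge3\zeta-o(1)$.

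Finally, $P_0=\frac12\sum_{u=(x,y)}(-1)^y\langle|z_u|^2F_x\rangle_{\pi_0}$, where $F_x(z)$ is the value of an observable of norm at most $1$ on the first $L-1$ copies. By \eqref{eq:product},
$$
\langle|z_u|^2F_x\rangle_{\pi_0}=\pi_0(u)\langle F_x\rangle_{\pi_0}+\pi_0(u)^2F_x^0[u,u].
$$
The first terms cancel in the sum over $y$, and the others contribute $O(L^2/N)=o(1)$.
\end{proof}

\section{Proof and Analysis of the Lower Bounds}
From now on $c$ is a random concept, and we show that $\E_cP_c$ is close to $P_0$ when the memory is small. We use the law of $c$ only through the biases
$$
\beta(a_1,\dots,a_j)=\big|\E_c(-1)^{c(a_1)\oplus\dots\oplus c(a_j)}\big| .
$$
We write $\beta_j$ for this quantity at $j$ independent uniform points. The implied constants in this section are absolute.

\subsection{Spread Concepts}
We call $c$ \emph{$(K,\lambda,\gamma)$-spread} if
$$
P(\beta_j>2^{-\lambda j})\le2^{-\gamma j}\qquad\text{for }1\le j\le2K .
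$$
The parameter $\lambda$ will limit the number of calls, and $\gamma K$ the memory. The entropy of $c$ can be much smaller than $\gamma K$, which is why the bound can exceed the size of the concept. We first show that a small memory cannot retain the sum of many labels.

\begin{lemma}\label{lem:xor}
Let $c$ be $(K,\lambda,\gamma)$-spread with $\lambda\le\gamma/2$, and let $S/\gamma\le e\le K$. For $w\in U^e$, let $F(w)$ be an operator in dimension $2^S$, independent of $c$, with $\|F(w)\|_1\le1$. Then
$$
\E_c\big\|\E_{w\sim\pi_0^e}\,\chi_c(w)F(w)\big\|_1\le8\cdot2^{-\lambda e}.
$$
\end{lemma}
\begin{proof}
Splitting $F(w)$ into four positive parts, it suffices to prove the bound $2\cdot2^{-\lambda e}$ for $F(w)\ge0$. Let $X_c=\E_w\chi_c(w)F(w)$ and $\sigma=\E_wF(w)+2^{-S}I$. H\"older's inequality gives
$$
\|X_c\|_1^2\le\Tr\sigma\cdot\Tr(\sigma^{-1/2}X_c\sigma^{-1/2}X_c).
$$
The kernel $\Tr(\sigma^{-1/2}F(w)\sigma^{-1/2}F(w'))$ lies in $[0,2^S]$ and has mean at most $1$. In the average over $c$ it is multiplied by $\E_c\chi_c(ww')$, whose absolute value is $\beta_{2e}$. Therefore
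$$
\E_c\|X_c\|_1^2\le2\,(2^{-2\lambda e}+2^{S-2\gamma e})\le4\cdot2^{-2\lambda e}.\q\qedhere
$$
\end{proof}

\begin{proposition}\label{prop:spread}
There is an absolute constant $C$ with the following property. Let $c$ be $(K,\lambda,\gamma)$-spread, with $K\ge8$ and $2\lambda\le\gamma\le m$. If $S\le\gamma K/32$ and $2\le L\le2^{\lambda/(16C)}$, then every program satisfies
$$
|\E_cP_c-P_0|\le L^C2^{-\lambda/16}.
$$
\end{proposition}
\begin{proof}
We truncate the expansion of the memory state under random labels, and show that the truncation is still accurate under the true labels. Let $\widetilde\rho_t(z)$ be the polynomial whose coefficients $\widetilde\rho_t^{\,0}[u,v]$ equal those of $\rho_t$ up to order $K$ and vanish above it. These coefficients have trace norm at most $2L^K$ by Lemma \ref{lem:gauss}(a). Define the defect of step $t$, which does not depend on $c$, by
$$
Z_t=\Gamma_{t,z}(\widetilde\rho_{t-1})-\widetilde\rho_t .
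$$

The map $\Gamma_{t,z}$ has degree at most one in $z$ and in $\bar z$, and its coefficients increase trace norms by a factor of at most $2$. By Leibniz's rule and \eqref{eq:product}, a coefficient of order $k$ of $\Gamma_{t,z}(F)$ is a sum of at most $4(k+1)^2$ averages. In each of them, a coefficient of $\Gamma_{t,z}$ is applied to a coefficient of $F$ of order between $k-2$ and $k+2$. Consequently,
\begin{equation}\label{eq:defect}
Z_t^0[u,v]=0\ \text{ unless its order lies in }[K-1,K+2],\qquad\|Z_t^0[u,v]\|_1\le L^{O(K)}.
\end{equation}

Let $H_t(z)$ be the observable $H$ pulled back through the steps $t+1,\dots,L$. Since $\widetilde\rho_0=\rho_0$, telescoping gives
\begin{equation}\label{eq:telescope}
\Tr(H\rho_L)-\Tr(H\widetilde\rho_L)=\sum_{t=1}^L\Tr(H_tZ_t).
\end{equation}
By \eqref{eq:product} and \eqref{eq:change},
$$
\langle\Tr(H_tZ_t)\rangle_{\pi_c}=\sum_{i,j,e}\frac1{i!\,j!\,e!}\ \E_{u\sim\pi_c^i,\,v\sim\pi_c^j}\Tr\Big(H_t^c[v,u]\ \E_{w\sim\pi_0^e}\chi_c(w)Z_t^0[uw,vw]\Big).
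$$
By \eqref{eq:defect}, only the terms with $K-1\le i+j+2e\le K+2$ occur. Each falls into one of two cases.

Suppose first that $e\ge K/4$. We bound $\|H_t^c[v,u]\|$ by $2L^{i+j}$, and use $\pi_c\le2\pi_0$ to make $u$ and $v$ independent of $c$ at the cost of a factor $2^{i+j}$. Lemma \ref{lem:xor}, applied for each fixed $u,v$, bounds the mean absolute value of the term by $L^{O(K)}2^{-\lambda K/4}$.

Otherwise $i+j\ge K/4$. Lemma \ref{lem:gauss}(c), applied to the $4^S$ entries of $H_t$, gives
$$
\E_{u,v}\|H_t^c[v,u]\|\le2^{S+1}(L2^{-m/4})^{i+j}.
$$
The term is then at most $L^{O(K)}2^{S-mK/16}\le L^{O(K)}2^{-\lambda K/16}$.

So the average of \eqref{eq:telescope} over $z$ and $c$ is at most $(L^{O(1)}2^{-\lambda/16})^K$ in absolute value. It remains to evaluate the truncation. By \eqref{eq:change},
$$
\langle\Tr(H\widetilde\rho_L)\rangle_{\pi_c}=P_0+\sum_{1\le e\le K/2}\frac1{e!}\,\E_w\chi_c(w)\Tr(H\rho_L^0[w,w]).
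$$
Averaged over $c$, the term of index $e$ is at most $2L^{2e}\,\E\beta_e\le4(L^22^{-\lambda})^e$ in absolute value. The result follows for $C$ large enough.
\end{proof}

\subsection{Concepts Whose Sums Can Be Stored}\label{sec:doubling}
For $\C_d$, the sum of any number of examples is a single linear equation of $O(n^d)$ bits. Lemma \ref{lem:xor} therefore fails once $S$ exceeds this size. We treat this case by induction on the length, cutting a program into two halves.

We work with observables. Let $\Lambda_z$ be the adjoint of $\Gamma_{L,z}\circ\dots\circ\Gamma_{1,z}$. It is linear in $\Omega_z$, and any positive operator in place of $\Omega_z$ yields a completely positive map. Let $\Lambda_c$ and $\Lambda_0$ be its expectations under $\pi_c$ and $\pi_0$; both send $I$ to at most $2I$. We write $\Phi\preceq\Phi'$ when $\Phi'-\Phi$ is completely positive, and $\|\cdot\|_{cb}$ for the completely bounded norm.

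If $\Lambda'$ and $\Lambda''$ are the first and second halves of a program, \eqref{eq:product} gives
\begin{equation}\label{eq:cut}
\langle\Lambda_z\rangle_\pi=\sum_{i,j}\frac1{i!\,j!}\,\E_{u\sim\pi^i,\,v\sim\pi^j}\,\Lambda'^{\,\pi}[u,v]\circ\Lambda''^{\,\pi}[v,u]=\Low_\pi+\Tail_\pi ,
\end{equation}
where $\Low_\pi$ collects the terms with $i+j\le r$.

\begin{lemma}\label{lem:cut}
Let $L\le2^{m/16}$, $\omega>0$ and $r\ge8(3q+\omega+5)/m$. Then
$$
\Low_\pi\preceq(4L)^r\,\langle\Lambda'_z\rangle_\pi\circ\langle\Lambda''_z\rangle_\pi\qquad\text{and}\qquad\|\Tail_\pi\|_{cb}\le2^{-\omega}.
$$
\end{lemma}
\begin{proof}
Let $\Sigma$ be the tensor product of the averaged states of the copies in the two halves. The term indexed by $u,v$ comes from the operator $X\Sigma Y^\dagger$, with $X=V_u\otimes V_v$ and $Y=V_v\otimes V_u$. The term indexed by $v,u$ comes from its adjoint, and $X\Sigma Y^\dagger+Y\Sigma X^\dagger\le X\Sigma X^\dagger+Y\Sigma Y^\dagger$. By Lemma \ref{lem:gauss}(b), the low terms sum to at most $\sum_{i+j\le r}\frac{L^{i+j}}{i!j!}\Sigma\le(4L)^r\Sigma$.

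For the tail, index the memory basis by a classical value $o$ and a basis state $\alpha$ of the qubits. The maps take block-diagonal values, and a map into diagonal matrices has completely bounded norm equal to its norm. At the cost of a factor $4^q$, it thus suffices to bound one entry $\bra{o\alpha_1}\cdot\ket{o\alpha_2}$ of the image of an operator $H$ with $\|H\|\le1$. Up to the factorials, this entry of the term $(i,j)$ is
$$
\sum_{o',\alpha_1',\alpha_2'}\E_{u,v}F^\pi[u,v]\,G^\pi[v,u],
$$
where $F=\bra{o\alpha_1}\Lambda'_z(\ket{o'\alpha_1'}\bra{o'\alpha_2'})\ket{o\alpha_2}$ and $G=\bra{o'\alpha_1'}\Lambda''_z(H)\ket{o'\alpha_2'}$.

Dilate the first half. Then $F=\langle f_1|f_2\rangle$, where $f_1(z)$ is the vector left in the environment when the memory goes from $o\alpha_1$ to $o'\alpha_1'$, and similarly for $f_2$. These are holomorphic polynomials, with $\sum_{o',\alpha_1'}\langle\|f_1\|^2\rangle_\pi\le2$ and likewise for $f_2$. Cauchy--Schwarz and Lemma \ref{lem:gauss}(b) give
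$$
\sum_{o',\alpha_1',\alpha_2'}(\E_{u,v}|F^\pi[u,v]|^2)^{1/2}\le2^{q+1}L^{(i+j)/2}.
$$
Lemma \ref{lem:gauss}(c) applies to each $G$. The term $(i,j)$ therefore has completely bounded norm at most $4\cdot8^q2^{-m(i+j)/8}/(i!j!)$. The sum over $i+j>r$ is at most $2^{5+3q-mr/8}\le2^{-\omega}$.
\end{proof}

\begin{proposition}\label{prop:doubling}
There is an absolute constant $\kappa_0>0$ with the following property. Let $k\ge1$ be an integer and let $\omega\ge1$. Suppose that $\E\beta_j\le2^{-\omega\min(j/k,1)}$ for all $j\ge1$, and set $r=k+\lceil8(3q+\omega+5)/m\rceil$. If $L=2^\ell$ with $1\le\ell\le m/16$, and if
\begin{equation}\label{eq:hyp}
S\ge\omega,\qquad S\,(r\ell+\log S)\,\ell^3\le\kappa_0\,\omega^2,
\end{equation}
then every program satisfies
$$
|\E_cP_c-P_0|\le2^{-\omega/4}+2\sum_{e=1}^k(L^22^{-\omega/k})^e .
$$
\end{proposition}
\begin{proof}
For a program of length at most $L$, let $\widetilde\Lambda_c$ be the part of the expansion \eqref{eq:change} with $e\le k$:
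$$
\widetilde\Lambda_c=\sum_{e=0}^k\frac1{e!}\,\E_{w\sim\pi_0^e}\chi_c(w)\Lambda^0[w,w].
$$
Put $B_0=(4L)^r$ and $B=400(2S+1)^2B_0^2$. The maps $\Lambda^0[w,w]$ are completely positive, so Lemma \ref{lem:gauss}(b) gives
\begin{equation}\label{eq:taylor}
\pm\widetilde\Lambda_c\preceq B_0\Lambda_0 .
\end{equation}

All maps are extended by the identity to an auxiliary register $\mathsf A$ of dimension $2^S$. For $G\ge0$ on $\mathsf A$ and the memory, and for $1\le p\le2$, let $N_p(G)=\|\TrA G^p\|$. We use the following standard facts. The last two come from the operator convexity of $x^p$.
\begin{equation}\label{eq:facts}
\begin{gathered}
\|G\|\le2^S\|\TrA G\|,\qquad N_p(G)\le\|G\|^{p-1}\|\TrA G\|,\\
\|\TrA G\|^p\le2^{S(p-1)}N_p(G),\qquad N_p\Big(\sum_{i=1}^tG_i\Big)\le t\sum_{i=1}^tN_p(G_i).
\end{gathered}
\end{equation}

\paragraph{The induction.} Let $C$ be a large absolute constant, and define
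$$
\tau=2^{-\omega/(4C\ell)},\qquad\Delta=\frac{3\log B}{\log(1/\tau)},\qquad M=B\,4^{S\ell\Delta},
$$
$$
p_h=1+h\Delta,\qquad f_h=(M/\tau)^{Ch}2^{-\omega}.
$$
We have $\log B=O(r\ell+\log S)$. If $\kappa_0$ is small enough in terms of $C$, then \eqref{eq:hyp} gives $p_\ell\le2$ and $M\le1/\tau$, hence $f_\ell\le2^{-\omega/2}$. We prove two statements for every $h\le\ell$ and every program of length $2^h$.
\begin{itemize}
\item[(A)] For Hermitian $H$ with $\|H\|\le1$, we have $\|\E_c(\Lambda_c(H)-\widetilde\Lambda_c(H))^2\|\le f_h$.
\item[(B)] For $G\ge0$ there are $J,R_c\ge0$, with $J$ independent of $c$, such that $\Lambda_c(G)\le J+R_c$ and
$$
N_{p_h}(J)\le BN_{p_h}(G),\qquad\|J\|\le B\|G\|,\qquad\nu(\E_cR_c)\le f_h\nu(G).
$$
Here $\nu$ stands for each of $\|\cdot\|$ and $\|\TrA\cdot\|$.
\end{itemize}
Statement (B) says that the program gains little information about $c$, apart from a rare event. Statement (A) for $h=\ell$ proves the proposition, since the terms with $e\ge1$ in $\E_c\widetilde\Lambda_c(H)$ have norm at most $2L^{2e}\E\beta_e$.

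For $h=0$ we have $\Lambda_c=\widetilde\Lambda_c$, and we take $J=2\Lambda_0(G)$ and $R_c=0$. Now assume both statements at level $h$, and write $p=p_h$ and $f=f_h$.

\paragraph{Consequences of (B).} First, the first three inequalities of \eqref{eq:facts} give $\nu(J)\le M\nu(G)$ for both choices of $\nu$.

Second, positive operators $G_c$ that depend on $c$ satisfy
\begin{equation}\label{eq:propagate}
\nu(\E_c\Lambda_c(G_c))\le M\nu(\E_cG_c)+f\max_c\nu(G_c).
\end{equation}
To see this, apply (B) to $G=\sum_{i,j}\ket{ii}\bra{jj}$, for which $\TrA G=I$. Then $J$ and $R_c$ are Choi operators of completely positive maps $\mathcal J$ and $\mathcal R_c$. These satisfy $\Lambda_c\preceq\mathcal J+\mathcal R_c$, $\|\mathcal J(I)\|\le M$ and $\|\E_c\mathcal R_c(I)\|\le f$. As they commute with $\TrA$, \eqref{eq:propagate} follows.

Third, at the price of replacing $J$ by $2J$ and $f$ by $2f$, we may assume that $\nu(R_c)\le12M\nu(G)$ for every $c$. Indeed, $\Lambda_c(G)\le J+R_c$ implies $\Lambda_c(G)^{1/2}=C_1J^{1/2}+C_2R_c^{1/2}$ for contractions $C_1,C_2$. Let $Z=C_2R_c^{1/2}$. Then $\Lambda_c(G)\le2J+2Z^\dagger Z$, and $Z^\dagger Z$ is bounded both by $R_c$ and by $2\Lambda_c(G)+2J$.

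\paragraph{Statement (A) at the next level.} We use the norm $\|X\|_*=\|\E_cX_c^\dagger X_c\|^{1/2}$. Let $\Lambda'$ and $\Lambda''$ be any two programs of length $2^h$, and put $X_c=(\Lambda''_c-\widetilde\Lambda''_c)(H)$. Then
$$
\Lambda'_c\Lambda''_c(H)-\widetilde\Lambda'_c\widetilde\Lambda''_c(H)=\Lambda'_c(X_c)+(\Lambda'_c-\widetilde\Lambda'_c)(\widetilde\Lambda''_c(H)).
$$
For the first term, use the Kadison--Schwarz inequality $\Lambda'_c(X_c)^2\le2\Lambda'_c(X_c^2)$ and then \eqref{eq:propagate}, with $\|X_c\|\le B^{O(1)}$. For the second, $\widetilde\Lambda''_c(H)$ is a sum of $k+1$ averages of signs $\chi_c(w)$ times fixed Hermitian operators of norm $B^{O(1)}$, and (A) applies to each of these. Thus
\begin{equation}\label{eq:pair}
\|\Lambda'_c\Lambda''_c(H)-\widetilde\Lambda'_c\widetilde\Lambda''_c(H)\|_*\le M^{O(1)}\sqrt f .
\end{equation}

Now take a program of length $2^{h+1}$, and apply \eqref{eq:cut} with $\pi=(1+\theta\chi_c)\pi_0$ for $\theta\in[-1,1]$. Both parts are polynomials in $\theta$ of degree at most $L$. The map $\widetilde\Lambda_c$ is obtained by keeping the powers up to $\theta^k$ and setting $\theta=1$. The tail is bounded by $2^{-\omega}$ on $[-1,1]$. By Markov's inequality for polynomials, its coefficient of $\theta^e$ is at most $L^{2e}2^{-\omega}$. So the tail and its truncation both have norm at most $B^{O(1)}2^{-\omega}$.

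In the low part, write the average over $u,v$ as an average under $\pi_0$, with a weight $1+\theta\chi_c$ for each entry. At $\theta=1$ the total weight is at most $2^r$. By Lemma \ref{lem:gauss}(a), a derivative of order $i+j$ is a sum of at most $L^{i+j}$ terms. In each term, at most $i+j$ copies are transformed by a map $\rho\mapsto X\rho Y^\dagger$, where $X,Y$ are contractions. By polarisation,
$$
X\rho Y^\dagger=\sum_{\xi\in\{\pm1,\pm\mathrm i\}}\xi\,\Big(\frac{X+\xi Y}2\Big)\rho\Big(\frac{X+\xi Y}2\Big)^\dagger .
$$
Each differentiated half is therefore a combination of at most $B_0$ programs of length $2^h$, with coefficients of modulus one and no dependence on $c$.

Truncate each of these programs at $\theta^k$. By \eqref{eq:pair}, this changes the low part at $\theta=1$ by at most $M^{O(1)}\sqrt f$ in $\|\cdot\|_*$. It leaves the coefficients up to $\theta^k$ unchanged. The resulting polynomial has degree at most $3r$. Its coefficient of $\theta^e$, applied to $H$, has the form $\E_{w\sim\pi_0^e}\chi_c(w)F(w)$, with $F$ independent of $c$ and $\|F(w)\|\le B^{O(1)}$. For $e>k$, expanding the square bounds its norm $\|\cdot\|_*$ by $B^{O(1)}(\E\beta_{2e})^{1/2}\le B^{O(1)}2^{-\omega/2}$. Since $f\ge2^{-\omega}$, statement (A) holds at level $h+1$ with a bound $f'=M^{O(1)}f$.

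\paragraph{Statement (B) at the next level.} Let $G\ne0$, and put $g_\infty=\|G\|$ and $g_1=\|\TrA G\|$. We treat both norms at once by taking
$$
\nu(X)=\max(\|X\|/g_\infty,\ \|\TrA X\|/g_1).
$$
Apply (B) to $\Lambda''$ and $G$, obtaining $J_1$, and make the remainder bounded as in the third consequence. Apply (B) again to $\Lambda'$ and $J_1$, obtaining $J_2$. Pass the first remainder through $\Lambda'_c$ using \eqref{eq:propagate}.

Wittstock's theorem \cite[Theorem 8.5]{Paulsen} states that a Hermitian-preserving map $\Phi$ satisfies $\pm\Phi\preceq\Theta$ for some completely positive $\Theta$ with $\|\Theta(I)\|\le\|\Phi\|_{cb}$. We apply it to the tail. With $J_*=2B_0J_2+\Lambda_0(G)$, Lemma \ref{lem:cut} then gives $\Lambda_c(G)\le J_*+R_c$, where $R_c\ge0$ and
\begin{equation}\label{eq:crude}
N_p(J_*)\le B^3g_\infty^{p-1}g_1,\qquad\nu(J_*)\le M^{O(1)},\qquad\nu(\E_cR_c)\le M^{O(1)}f .
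\end{equation}

The factor $B^3$ must not accumulate from one level to the next. We remove it by using (A) on the large eigenvalues of $J_*$ and by increasing $p$ on the small ones. Let $\Pi$ be the spectral projector of $J_*$ above $\tau g_\infty$, let $\Pi^\perp=I-\Pi$, and set
$$
J_\flat=\tau g_\infty\Pi+\Pi^\perp J_* .
$$
With $p'=p+\Delta$ we have $J_\flat^{p'}\le(\tau g_\infty)^\Delta J_*^p$. As $\tau^\Delta=B^{-3}$, it follows that $N_{p'}(J_\flat)\le g_\infty^{p'-1}g_1$.

Let $X_c=\Lambda_c(G)-\widetilde\Lambda_c(G)$, so that $\|\E_cX_c^2\|\le f'g_\infty^2$. By \eqref{eq:taylor},
$$
\Lambda_c(G)\le B_0\Lambda_0(G)+\tau g_\infty I+X_c^2/(\tau g_\infty).
$$
Every $Y\ge0$ satisfies $Y\le2\Pi Y\Pi+2\Pi^\perp Y\Pi^\perp$ and $\Pi Y\Pi\le2Y+2\Pi^\perp Y\Pi^\perp$, and the same holds with the projectors exchanged. Use the last display on $\Pi$ and the bound $J_*+R_c$ on $\Pi^\perp$. Since $\Lambda_0(G)\le J_*$, we obtain $\Lambda_c(G)\le J'+R'_c$ with
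$$
J'=4B_0\Lambda_0(G)+6B_0J_\flat,\qquad R'_c=\frac{2\,\Pi X_c^2\Pi}{\tau g_\infty}+2\,\Pi^\perp R_c\Pi^\perp .
$$
By \eqref{eq:facts},
\begin{equation}\label{eq:flat}
N_{p'}(J')\le200B_0^2\,g_\infty^{p'-1}g_1,\qquad\|J'\|\le14B_0\,g_\infty .
\end{equation}
For the remainder,
$$
\E_cR'_c\le4\,\E_cR_c+\big(2f'/\tau+4\nu(\E_cR_c)\big)\,g_\infty\Pi,\qquad g_\infty\Pi\le J_*/\tau .
$$
With \eqref{eq:crude}, this gives $\nu(\E_cR'_c)\le(M/\tau)^{O(1)}f$.

To finish, we apply this construction separately to the spectral pieces of $G$. Take $2S$ dyadic bands covering $(4^{-S}\|G\|,\|G\|]$, and one piece for the remaining eigenvalues. Each piece $G_i$ satisfies
$$
\|G_i\|^{p'-1}\|\TrA G_i\|\le2N_{p'}(G).
$$
For a band this holds because $\|G_i\|^{p'-1}G_i\le2G_i^{p'}$. For the last piece the left side is at most $2^{-S}\|G\|^{p'}\le N_{p'}(G)$. Summing over the $2S+1$ pieces, \eqref{eq:facts} and \eqref{eq:flat} give the two bounds on $J$ in (B), with the same constant $B$. The remainder has relative size at most $(M/\tau)^{O(1)}f$. None of the implied constants in the two inductive steps depends on $C$, so taking $C$ large enough closes the induction.
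\end{proof}

\section{Learning Particular Classes}
It remains to find hard concepts among tunable networks. Take $d$ blocks of $b$ input bits, and consider the $b^d$ gates that have one control in each block. At a point with blocks $a^1,\dots,a^d$, the values of these gates form the tensor $a^1\otimes\dots\otimes a^d$ over $\F_2$.

\begin{lemma}\label{lem:tensor}
For every $d\ge1$ there is $\alpha_d\in(0,1]$ such that, for all $b\ge1$, the sum of these tensors over at least $b^{d-1}$ independent uniform points takes any given value with probability at most $2^{-\alpha_db^d}$.
\end{lemma}
\begin{proof}
Adding independent terms cannot increase the largest probability, so we take exactly $k=b^{d-1}$ points. For $d=1$ the sum is uniform. For $d\ge2$, write it as $\sum_it_i\otimes a_i^d$, where $t_i$ is the product of the first $d-1$ blocks, and let $\alpha=\alpha_{d-1}$.

Let $Z$ be a subspace of dimension at most $\alpha k/2$. If $b^{d-2}$ independent tensors $t_i$ lie in $Z$, then so does their sum. The induction hypothesis gives $P(t_1\in Z)^{b^{d-2}}\le2^{\alpha k/2}2^{-\alpha k}$, that is, $P(t_1\in Z)\le2^{-\alpha b/2}$.

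If $t_1,\dots,t_k$ have rank at most $\alpha k/2$, at least half of them lie in the span of their predecessors. This has probability at most $2^k2^{-\alpha bk/4}$. Otherwise, given the $t_i$, the $b$ slices of the sum are independent and uniform on their span, so any value has probability at most $2^{-\alpha bk/2}$. For large $b$ the two bounds add up to at most $2^{-\alpha b^d/8}$. For the finitely many other $b$ the sum is not constant, and we decrease $\alpha_d$ accordingly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Write $\alpha=\alpha_d$. Let $1\le b\le m/d$ be an integer to be chosen, and put $k=b^{d-1}$. Divide the bits of $a$ into $\lfloor m/(db)\rfloor$ groups of $d$ blocks of size $b$, and take the gates described above in every group. Their number $W$ is at least $km/(2d)$.

Let $c$ be the sum of $s$ independent terms. Each term is zero with probability $\frac12$, and is otherwise a uniform one of these $W$ gates. Then $c\in\C_{d,s}$. For $j$ points, let $\varrho_j$ be the fraction of the $W$ gates that fire on an odd number of them. Independence of the terms gives
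$$
\beta_j=(1-\varrho_j)^s .
$$

Choose $\eta>0$, depending only on $d$, such that a Hamming ball of relative radius $\eta$ in $\B^W$ has at most $2^{\alpha W/2}$ elements. The groups are independent, so Lemma \ref{lem:tensor} gives $P(\varrho_j\le\eta)\le2^{-\alpha W/2}$ for $j\ge k$.

Now let $1\le j\le16k$ and $t=\lceil k/j\rceil\le16k/j$. If $t$ independent sets of $j$ points each have $\varrho_j\le\eta/t$, their union has $\varrho_{tj}\le\eta$. Hence $P(\varrho_j\le\eta/t)\le2^{-\alpha W/(2t)}$. Outside this event $\beta_j\le2^{-\eta sj/(16k)}$. So $c$ is $(K,\lambda,\gamma)$-spread for
$$
K=8k,\qquad\gamma=\frac{\alpha m}{64d},\qquad\text{and any }\lambda\le\frac{\eta s}{16k}.
$$

Take $L=\lceil C_0T^2\rceil$ and $\lambda=C'\log T$, with $C'$ so large that $L^C2^{-\lambda/16}<\zeta$. For small $\kappa$ we have $2\lambda\le\gamma$ and $L\le2^{m/4}$. If $\eta s<16\lambda$, the theorem follows from $S\ge n$. Otherwise choose the largest $b\le m/d$ with $b^{d-1}\le\eta s/(16\lambda)$. Because $s\le n^{d-1}$, this gives $k=\Omega(s/\log T)$. Lemma \ref{lem:reduction} and Proposition \ref{prop:spread} contradict each other unless
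$$
S+2>\gamma K/32=\Omega(ns/\log T).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Take a single group with $b=\lfloor m/d\rfloor$, and let $c$ contain each of its $b^d$ gates independently with probability $\frac12$. Then $\beta_j$ is $1$ if the $j$ tensors sum to zero, and is $0$ otherwise.

Put $k=b^{d-1}$ and $\omega=\alpha_db^d/2$. Lemma \ref{lem:tensor} gives $\E\beta_j\le2^{-2\omega}$ for $j\ge k$. For $j<k$, joining $\lceil k/j\rceil\le2k/j$ independent sets of $j$ points gives $\E\beta_j\le2^{-\omega j/k}$. This is the assumption of Proposition \ref{prop:doubling}.

We may assume $S\le n^{d+1}$, since otherwise the theorem holds. Apply Lemma \ref{lem:reduction} with $L=2^\ell=\Theta(T^2)$, and add idle bits so that the total memory is $S'=\max(S+2,\lceil\omega\rceil)$. Since $\omega/k=\Theta(n)$ and $\ell=O(n^{1/4})$, the bound of Proposition \ref{prop:doubling} is $o(1)$. So the second condition of \eqref{eq:hyp} must fail. We have $r=O(\max(q,n^d)/n)$ and $\log S'=O(\log T)$, and therefore
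$$
S'\max(q,n^d)\log^4T=\Omega(n^{2d+1}).
$$
If $S'>S+2$, then $q\le S'=O(n^d)$, which forces $\log^4T=\Omega(n)$. This is excluded for small $\kappa$. Hence $S'=S+2$, and the theorem follows.
\end{proof}

\section{Conclusion}
We have proved memory lower bounds for learners that use the quantum example oracle and its inverse, and that must succeed for every distribution and every preparation unitary. With polynomially many calls, networks of $s\le n^{d-1}$ gates with at most $d\ge2$ controls need memory $\widetilde\Theta(ns)$, whether that memory is classical or quantum. The class of all networks with at most $d$ controls per gate needs $\widetilde\Theta(n^{d+1})$ when the learner has $O(n^d)$ qubits. In both settings, a learner that keeps only the network and a few examples cannot be efficient.

For the second class with unrestricted quantum memory, our bound $\widetilde\Omega(n^{d+1/2})$ falls short of the upper bound by about $\sqrt n$. The loss comes from the factor $(4L)^r$ in Lemma \ref{lem:cut}. It would also be of interest to remove the logarithmic factors, and to find which promises on the distribution or on the preparation circuit allow a network to be tuned in memory close to its own size.

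\end{document}
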